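# A Short Proof of Universal Approximation for the Temporal Restricted Boltzmann Machine and the Recurrent Temporal Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temporal Restricted Boltzmann Machine (TRBM) and the Recurrent Temporal Restricted Boltzmann Machine (RTRBM) are generative models for sequences of binary vectors. Odense and Edwards showed that the TRBM approximates every time-homogeneous Markov chain, and that the generalized TRBM and the RTRBM approximate every time-homogeneous process with finite time dependence. We derive all three theorems from one explicit machine and one elementary lemma. The machine has a hidden unit for each possible recent history, and its temporal weights store the logarithms of the transition probabilities. No earlier approximation theorem is used. The proof also shows that the basic TRBM handles any finite time dependence. We end by comparing the sizes of the two constructions.

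**Keywords:** TRBM, RTRBM, universal approximation, Markov chains

## 1. Introduction

A Restricted Boltzmann Machine (RBM) with enough hidden units can approximate any distribution on binary vectors (Freund and Haussler, 1991; Le Roux and Bengio, 2008). To model sequences, one lets its hidden biases depend on the past. This gives the TRBM (Sutskever and Hinton, 2007) and the RTRBM (Sutskever et al., 2008). Universal approximation for these models is due to Odense and Edwards (2016); see also Odense (2015). Their proof, the only one we know of, takes an approximating RBM for each possible history and switches between these RBMs with control nodes. For the RTRBM it adds delay chains to carry the history and another chain to count the first time steps.

We show that units of the control type can do the whole job. Most of the ingredients have precedents. Our visible-hidden weights and hidden biases are those of the control nodes of Odense and Edwards. Such detectors of a single visible vector also underlie the static results above and the recent proof of Reinhart and De les Coves (2025). Representing the state of an automaton by one active neuron goes back to Minsky (1954). Svete and Cotterell (2023) extend this to probabilistic automata, using threshold units and a separate output matrix of log probabilities. Omlin and Giles (1996) and Carrasco et al. (2000) show that large weights keep such encodings stable in sigmoid networks.

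The models considered here have no separate output matrix, and any unit that reads the visible vector also influences its distribution. Odense and Edwards prove that this influence is negligible for their control nodes. We instead use it to generate the process, by placing the log probabilities in the temporal weights. It is then enough to bound from below the probability of a single hidden trajectory.

### 1.1 The Restricted Boltzmann Machine

Let $V=\{0,1\}^n$, and let the hidden units be indexed by a set $U$ of size $N$. Fix weights $W\in\mathbb R^{n\times U}$, visible biases $c\in\mathbb R^n$ and hidden biases $b\in\mathbb R^U$. Given an additional hidden bias $z\in\mathbb R^U$, the input to the hidden layer is

$$a(v,z)=W^\top v+b+z,$$

and the RBM distribution on $V\times\{0,1\}^U$ is

$$B(v,h\mid z)=\frac{\exp\big(c^\top v+h^\top a(v,z)\big)}{Z(z)},\qquad Z(z)=\sum_{x\in V}e^{c^\top x}\prod_{u\in U}\big(1+e^{a_u(x,z)}\big). \tag{1}$$

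The product comes from summing over each hidden unit separately. We write $\mathbf 1_u$ for the hidden vector in which only unit $u$ is on, and $\|\cdot\|$ for the maximum norm. The logistic function $\sigma(r)=1/(1+e^{-r})$ acts on vectors coordinatewise.

### 1.2 Approximation

A distribution $R$ on sequences $v^T=(v^{(0)},\dots,v^{(T-1)})$ in $V$ is *time homogeneous with finite time dependence* if, for some $m\ge1$,

$$R(v^T)=R_0(v^{(0)},\dots,v^{(m-1)})\prod_{t=m}^{T-1}R_1(v^{(t)}\mid v^{(t-1)},\dots,v^{(t-m)}).$$

The initial distribution $R_0$ and the transition probabilities $R_1$ are arbitrary and may take the value zero. For $T<m$ we use the marginal of $R_0$. The error of a model $P$ is the Kullback-Leibler divergence

$$KL(R\|P)=\sum_{v^T:\,R(v^T)>0}R(v^T)\log\frac{R(v^T)}{P(v^T)}.$$

In particular, $KL(R\|P)\le\kappa$ whenever $P(v^T)\ge e^{-\kappa}R(v^T)$ on the support of $R$.

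## 2. Universal Approximation for the TRBM

A TRBM has two further parameters, a matrix $W'\in\mathbb R^{U\times U}$ of temporal weights and an initial bias $b_{init}\in\mathbb R^U$. Its joint distribution is

$$P(v^T,h^T)=\prod_{t=0}^{T-1}B(v^{(t)},h^{(t)}\mid z^{(t)}),\qquad z^{(0)}=b_{init},\quad z^{(t+1)}=W'h^{(t)},$$

and $P(v^T)$ denotes the visible marginal.

### 2.1 The Basic TRBM

We first put $R_0$ and $R_1$ on the same footing. A *context* is a word of length at most $m$ over the alphabet $V$, possibly the empty word $\varnothing$. For a context $s$ and $v\in V$, form the context $s\cdot v$ by appending $v$ and then deleting the first letter if the length exceeds $m$.

If $s$ has length $m$, let $p(v\mid s)$ be the transition probability given by $R_1$. If $s$ is shorter, let $p(\cdot\mid s)$ be the distribution under $R_0$ of the letter following the prefix $s$, chosen arbitrarily when that prefix has probability zero. By the chain rule,

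$$R(v^T)=\prod_{t=0}^{T-1}p(v^{(t)}\mid s_t),\qquad\text{where } s_0=\varnothing,\quad s_{t+1}=s_t\cdot v^{(t)}. \tag{2}$$

We now define the machine, which depends on one number $\lambda>0$. Let $U$ be the set of nonempty contexts, and let $\ell(u)\in V$ be the last letter of $u\in U$. Put

$$c=0,\qquad w_{i,u}=2\lambda\big(2\ell(u)_i-1\big),\qquad b_u=\lambda-2\lambda\sum_{i=1}^n\ell(u)_i .$$

With $d$ denoting Hamming distance, this gives

$$a_u(v,z)=\lambda-2\lambda\,d(v,\ell(u))+z_u. \tag{3}$$

For each context $s$, define $y_s\in\mathbb R^U$ by

$$y_s(u)=\begin{cases}\log p(v\mid s)&\text{if }u=s\cdot v\text{ for some }v\text{ with }p(v\mid s)>0,\\ -2\lambda&\text{otherwise.}\end{cases}$$

This is unambiguous because $u=s\cdot v$ forces $v=\ell(u)$. These vectors are the initial bias and the columns of the temporal matrix:

$$b_{init}=y_\varnothing,\qquad W'\mathbf 1_s=y_s\quad(s\in U). \tag{4}$$

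The lemma below says that under a bias close to $y_s$ the machine makes one step of $R$ from the context $s$. Its second part is needed only for the RTRBM.

**Lemma 1:** *For every $\delta>0$ there is a $\lambda>0$ with the following property. If $s$ is a context, $p(v\mid s)>0$ and $\|z-y_s\|\le\delta$, then*

*(i)* $\;B(v,\mathbf 1_{s\cdot v}\mid z)\ge e^{-3\delta}\,p(v\mid s)$,

*(ii)* $\;\|W'\sigma(a(v,z))-y_{s\cdot v}\|\le\delta$.

**Proof:** Let $\mu$ be the smallest positive value taken by $p$, and write $\eta=e^{\delta-\lambda}$. Choose $\lambda$ so large that

$$e^{-2\lambda}\le\mu,\qquad (1+2^ne^{-\lambda-\delta})(1+\eta)^N\le e^{\delta},\qquad 2\lambda N\eta/\mu\le\delta. \tag{5}$$

This is possible because the three left sides tend to $0$, $1$ and $0$ as $\lambda\to\infty$.

**Step 1:** We estimate the inputs. Let $x\in V$ and $u\in U$. By (3), $a_u(x,z)$ is within $\delta$ of

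$$\lambda-2\lambda\,d(x,\ell(u))+y_s(u).$$

If $u=s\cdot x$ and $p(x\mid s)>0$, this number is $\lambda+\log p(x\mid s)$. Otherwise it is at most $-\lambda$: either $\ell(u)\ne x$, and we use $y_s(u)\le0$, or $\ell(u)=x$, and then $y_s(u)=-2\lambda$. Hence

$$\begin{aligned}p(x\mid s)\,e^{\lambda-\delta}\le e^{a_u(x,z)}&\le p(x\mid s)\,e^{\lambda+\delta}&&\text{if }u=s\cdot x\text{ and }p(x\mid s)>0,\\ e^{a_u(x,z)}&\le\eta&&\text{otherwise.}\end{aligned} \tag{6}$$

**Step 2:** We prove (i). Substituting (6) into (1), and using $\sum_x p(x\mid s)=1$ and then (5), we get

$$Z(z)\le\sum_{x\in V}\big(1+p(x\mid s)e^{\lambda+\delta}\big)(1+\eta)^N=(2^n+e^{\lambda+\delta})(1+\eta)^N\le e^{\lambda+2\delta}.$$

The numerator of $B(v,\mathbf 1_{s\cdot v}\mid z)$ is $e^{a_{s\cdot v}(v,z)}\ge p(v\mid s)e^{\lambda-\delta}$. Dividing gives (i).

**Step 3:** We prove (ii). Since $\sigma(r)\le e^r$ and $1-\sigma(r)\le e^{-r}$, the bounds (6) with $x=v$ give

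$$\|\sigma(a(v,z))-\mathbf 1_{s\cdot v}\|\le\eta/\mu.$$

By the first condition in (5), every entry of $W'$ lies in $[-2\lambda,0]$. Applying $W'$ and using (4) therefore gives

$$\|W'\sigma(a(v,z))-y_{s\cdot v}\|\le2\lambda N\eta/\mu\le\delta.\qquad\blacksquare$$

Theorem 1 of Odense and Edwards is the case $m=1$ of the following statement.

**Theorem 1:** *Suppose that $R$, a distribution on length-$T$ sequences in $\{0,1\}^n$, is time homogeneous with finite time dependence, and let $\epsilon>0$. Then some basic TRBM $P$ satisfies $KL(R\|P)<\epsilon$.*

**Proof:** Take the machine above, with $\lambda$ given by Lemma 1 for $\delta=\epsilon/(4T)$. Fix $v^T$ with $R(v^T)>0$, so that every factor in (2) is positive. Consider the hidden trajectory $h^{(t)}=\mathbf 1_{s_{t+1}}$. Along it, $z^{(t)}=y_{s_t}$ by (4). Keeping only this term of the marginal, and using Lemma 1(i) and (2), we get

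$$P(v^T)\ge\prod_{t=0}^{T-1}B(v^{(t)},\mathbf 1_{s_{t+1}}\mid y_{s_t})\ge e^{-3\delta T}R(v^T).$$

Thus $KL(R\|P)\le3\delta T<\epsilon$. ■

### 2.2 The Generalized TRBM

In the generalized TRBM the additional bias at time $t$ is $z^{(t)}=\sum_{k=1}^mW^{(k)}h^{(t-k)}$, where an initial bias $b^{(k)}_{init}$ stands in for the $k$th term when $k>t$.

**Theorem 2:** *For $R$ and $\epsilon$ as in Theorem 1, some generalized TRBM $P$ satisfies $KL(R\|P)<\epsilon$.*

**Proof:** Use the machine of Theorem 1, with $W^{(1)}=W'$ and $b^{(1)}_{init}=b_{init}$, and with $W^{(k)}=0$ and $b^{(k)}_{init}=0$ for $k\ge2$. ■

## 3. Universal Approximation for the Recurrent Temporal Restricted Boltzmann Machine

An RTRBM has the same parameters as a basic TRBM. It passes forward the real vector $h^{(t)}=\sigma(a(v^{(t)},z^{(t)}))$ in place of the sampled binary hidden vector, which is now written $h'^{(t)}$. Its joint distribution is

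$$Q(v^T,h'^T)=\prod_{t=0}^{T-1}B(v^{(t)},h'^{(t)}\mid z^{(t)}),\qquad z^{(0)}=b_{init},\quad z^{(t+1)}=W'\sigma\big(a(v^{(t)},z^{(t)})\big).$$

The biases $z^{(t)}$ are thus determined by the visible sequence.

**Theorem 3:** *Suppose that $R$, a distribution on length-$T$ sequences in $\{0,1\}^n$, is time homogeneous with finite time dependence, and let $\epsilon>0$. Then some RTRBM $Q$ satisfies $KL(R\|Q)<\epsilon$.*

**Proof:** Use the same $\delta$ and the same parameters as in Theorem 1, and fix $v^T$ with $R(v^T)>0$. Since $z^{(0)}=y_{s_0}$, Lemma 1(ii) and induction give $\|z^{(t)}-y_{s_t}\|\le\delta$ for every $t$. So Lemma 1(i) applies at every time step. Keeping only the trajectory $h'^{(t)}=\mathbf 1_{s_{t+1}}$, we get

$$Q(v^T)\ge\prod_{t=0}^{T-1}B(v^{(t)},\mathbf 1_{s_{t+1}}\mid z^{(t)})\ge e^{-3\delta T}R(v^T).$$

Thus $KL(R\|Q)\le3\delta T<\epsilon$. ■

## 4. Conclusion

One set of parameters proves all three theorems. The active hidden unit records the whole context, which removes the need for delay chains. Short contexts are treated like long ones, which removes the separate construction for the initial distribution. The bound on a single trajectory replaces the analysis of conditional distributions given the visible past. Theorem 1 also confirms the suggestion of Odense and Edwards that the basic TRBM is universal for every finite time dependence.

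The conditions (5) do not involve $T$. For a given process and a given $\delta$, a single machine therefore has divergence at most $3\delta T$ for all lengths $T$ at once, whether it is run as a TRBM or as an RTRBM.

The number of hidden units is

$$N=2^n+2^{2n}+\dots+2^{mn}<2^{mn+1},$$

which depends on neither $T$ nor $\epsilon$. For Markov chains it is $2^n$. Odense and Edwards report $2^n(G(n)+1)$ units in this case, where $G(n)$ is the number of hidden units that makes an RBM on $n$ visible units universal, and they tentatively propose $2^nG(n)$ as a lower bound. Since $G(n)\ge 2^n/(n+1)-1$ (see Montúfar, 2018), our machine is smaller than the proposed bound by a factor exponential in $n$. The saving comes from storing the transition probabilities in the $N^2$ temporal weights.

## Appendix A.

The notation of the construction is collected here.

| Symbol | Meaning |
|---|---|
| $s\cdot v$ | the context that follows $s$ when $v$ is observed |
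| $s_t$ | the context just before time $t$ |
| $p(v\mid s)$ | the target probability of $v$ in context $s$ |
| $U$, $N$ | the nonempty contexts (hidden units) and their number |
| $\ell(u)$ | the last letter of $u$ |
| $\mathbf 1_u$ | the hidden vector with only unit $u$ on |
| $y_s$ | the additional bias that represents context $s$ |
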